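# The Minimax Price of Labels in Online Continual Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model must follow a drifting distribution while paying for each label it sees. For this problem, Zhou et al. (2022) proved a dynamic regret bound of $O(T^{2/3}+\alpha T)$, where $\alpha$ measures how far the data are from separable. They left the tradeoff between labels and regret open, and argued that the linear term is unavoidable. We determine the tradeoff. For $B$ labels, total variation drift $V\ge1$, classifier path-length $C\ge1$ and a constant margin, the dimension-free minimax regret is of order

$$T\cdot\min\left\{1,\ \Big(\frac VT\Big)^{1/3}+\min\Big\{\frac CB,\sqrt{\frac VB}\Big\}+\min\Big\{\alpha,\Big(\frac{\alpha V}{B}\Big)^{1/3}\Big\}\right\}.$$

One efficient algorithm attains this rate with no logarithmic factor and no knowledge of $V$, $C$, $\alpha$ or the margin. For constant $V$ and $C$, separable data require exactly $\Theta(T^{1/3})$ labels to match the fully supervised rate, and the regret is sublinear for every $\alpha$ as soon as $B\to\infty$. We also determine the minimax regret in each fixed dimension $n\ge3$, where the middle term becomes $\min\{C,V\}/B$ and active queries can outperform passive ones.

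## 1 Introduction

Sensors age and user populations change, so a model that was accurate at deployment has to keep learning. Its inputs are free, but its labels are not. A basic question is how many labels it needs in order to adapt as well as if it saw all of them.

Zhou et al. (2022) formalized this setting as *Online Active Continual Adaptation* (OACA). In their algorithm OSAMD, a teacher learns from queried labels and a student learns from the teacher's pseudolabels. Their main result (Theorems 1 and 4, Corollary 2) is the dynamic regret bound

$$O\big(V^{1/3}T^{2/3}+\sigma^{-2}C+\sigma^{-1}\alpha T\big),\tag{1}$$

where $\sigma$ controls the query probability. The first term is optimal even with all labels (Besbes et al., 2015). To our knowledge, (1) has not been improved. Appendix A reviews related work.

The bound (1) does not count labels, and its authors pose an explicit tradeoff as an open problem. OSAMD queries an instance of score $H$ with probability $\sigma/(\sigma+|H|)$. With bounded scores, a budget of $B$ labels therefore forces $\sigma=O(B/T)$, which gives the first row below. The second row results from ignoring the unlabeled data and importance weighting the rest.

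| Method | Regret bound ($V,C\ge1$) | Labels for $O(T^{2/3})$ when $\alpha=0$ and $V,C=O(1)$ |
|---|---|---|
| OSAMD | $V^{1/3}T^{2/3}+CT^2/B^2+\alpha T^2/B$ | $T^{2/3}$ |
| Subsampling | $T(V/B)^{1/3}$ | $T$ |
| This paper (optimal) | $V^{1/3}T^{2/3}+T\min\{C/B,\sqrt{V/B}\}+T\min\{\alpha,(\alpha V/B)^{1/3}\}$ | $T^{1/3}$ |

Our algorithm keeps the teacher-student idea but trains two students. One accepts the pseudolabels and pays for their bias. The other removes the bias and pays in variance. We show that learning which student to follow costs only a constant factor, and that no algorithm does better.

**Our contributions**

1. We improve both label-dependent terms in the first row by a factor of at least $T/B$. We do so under a hard budget, without smoothness, pre-training or tuning (Theorem 1). In particular, the term $\alpha T$ can be avoided.
2. We prove a lower bound that matches jointly in $T,B,V,C,\alpha$. It applies to all active learners, already for linear predictors with the hinge loss (Theorem 2).
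3. We find the number of labels needed for the fully supervised rate. Its exponent jumps from $1/3$ to $2/3$ as $\alpha$ crosses $T^{-1/3}$ (Corollary 1).
4. We obtain the minimax rates of active and of passive learners in fixed dimension (Theorems 3 and 4).

## 2 Preliminaries

### 2.1 Online Convex Optimization with Dynamic Regret

Let $\mathcal K\subset\mathbb R^n$ be compact and convex, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. Fix a differentiable, 1-strongly convex regularizer $\mathcal R$ with Bregman divergence $D_{\mathcal R}$. Let $D>0$ satisfy

$$\|u-u'\|\le D,\qquad D_{\mathcal R}(u,w)-D_{\mathcal R}(u',w)\le D\|u-u'\|\qquad(u,u',w\in\mathcal K).\tag{2}$$

These are the conditions of Zhou et al., with their two constants replaced by the larger one. In the Euclidean case, $D$ is the diameter. Taking $u'=w$ gives $D_{\mathcal R}\le D^2$.

We use two subroutines. They combine known ideas (Zhang et al., 2018; de Rooij et al., 2014; Orabona and Pál, 2018), and we claim no novelty for them.

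**Hedge($\pi$).** This subroutine has a prior $\pi$ on finitely many experts. After round $t$ it receives losses $\ell_{t,j}$ and a number $r_t\ge\max_j\ell_{t,j}-\min_j\ell_{t,j}$. With $\lambda_t=(\sum_{s\le t}r_s^2)^{1/2}$, its weights are
$$q_{t,j}\propto\pi_j\exp\Big(-\sum_{s<t}\ell_{s,j}/\lambda_{t-1}\Big),$$
and $q_t=\pi$ if $\lambda_{t-1}=0$.

**Track.** This subroutine outputs $o_t\in\mathcal K$ and then receives a vector $g_t$. Let $S_t=\sum_{s\le t}\|g_s\|_*^2$. For $j=0,\dots,\lfloor\log_4T\rfloor$ it runs mirror descent from an arbitrary point:
$$o_{t+1,j}=\arg\min_{w\in\mathcal K}\Big\{\frac{2^jD}{\sqrt{S_t}}\langle g_t,w\rangle+D_{\mathcal R}(w,o_{t,j})\Big\}.$$
No step is taken while $S_t=0$. The output is $o_t=\sum_jq_{t,j}o_{t,j}$. The weights come from Hedge with $\pi_j\propto2^{-j}$, $\ell_{t,j}=\langle g_t,o_{t,j}\rangle$ and $r_t=D\|g_t\|_*$.

### 2.2 Domain Shift

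We measure shift by $d_{\rm TV}(P,Q)=\sup_E|P(E)-Q(E)|$. If $\phi$ takes values in an interval of length $L$, then
$$|\mathbb E_P\phi-\mathbb E_Q\phi|\le L\,d_{\rm TV}(P,Q).\tag{3}$$

## 3 The Budgeted Continual Adaptation Problem

### 3.1 Problem Formulation

Fix integers $T\ge2$ and $1\le B\le T$. The learner knows a loss $f(w;x,y)$ and a score $H(w;x)$. Labels are $y\in\{\pm1\}$, and Appendix C treats more classes. An adversary fixes $P_1,\dots,P_T$ in advance, and the samples $(x_t,y_t)\sim P_t$ are independent.

In round $t$ the learner sees $x_t$, chooses $w_t\in\mathcal K$, and may then query $y_t$. It may make at most $B$ queries in total. It is *passive* if the set of queried rounds is chosen independently of the data.

Let $l_t(w)=\mathbb E_{P_t}f(w;x,y)$, and let $w_t^*$ minimize $l_t$ over $\mathcal K$. The learner's objective is
$$\text{D-Regret}=\mathbb E\sum_{t=1}^T\big(l_t(w_t)-l_t(w_t^*)\big).$$

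### 3.2 Assumptions

Write $\Psi(w;x,y)=yH(w;x)$ for the margin. The following assumptions are taken from Zhou et al., who write $V_T,C_T,\alpha^*$ for our $V,C,\alpha$.

**Assumption 1 (Domain shift).** $\sum_{t<T}d_{\rm TV}(P_t,P_{t+1})\le V$.

**Assumption 2 (Separation).** For some $R>0$ and $v_1,\dots,v_T\in\mathcal K$,
$$\mathbb E_{P_t}\big(R-\Psi(v_t;x,y)\big)_+\le\alpha\ \text{ for all }t,\qquad\sum_{t<T}\|v_{t+1}-v_t\|\le C.$$

**Assumption 3 (Convexity).** The functions $f(\cdot;x,y)$ and $-\Psi(\cdot;x,y)$ are convex. They have measurable subgradients $\nabla f$ and $-\nabla\Psi$ of dual norm at most $G$. Each $l_t$ is finite.

We drop their assumptions that $f$ is smooth and bounded and that labeled data from $P_1$ are available. Note that the regret of a single round always lies in $[0,GD]$.

## 4 The Bias-Adaptive Self-Training Algorithm

Let $\hat y_t$ be a pseudolabel and $Z_t$ a coin that equals $1$ with probability $p$. Put $M_t=\mathbf 1\{\hat y_t\ne y_t\}$ and
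$$\hat g_t(w)=\nabla f(w;x_t,\hat y_t),\qquad\tilde g_t(w)=\hat g_t(w)+\frac{Z_t}{p}\big(\nabla f(w;x_t,y_t)-\hat g_t(w)\big).$$

> **Algorithm 1 (Bias-Adaptive Self-Training).**
> Set $p=B/(2T)$. Start three copies of Track: a teacher with outputs $\theta_t$, and two students with outputs $w_t^1,w_t^2$. Start a selector Hedge$(\frac12,\frac12)$ with weights $q_t$. In round $t$:
>
> 1. **Decide.** Play $w_t=q_{t,1}w_t^1+q_{t,2}w_t^2$.
> 2. **Pseudolabel.** Set $\hat y_t=\operatorname{sign}H(\theta_t;x_t)$, with $\operatorname{sign}0=1$.
> 3. **Query.** Draw $Z_t\sim\text{Bernoulli}(p)$, and reset it to $0$ if this step has already used $B$ labels. If $Z_t=1$, query $y_t$.
> 4. **Update the teacher** with $-Z_tM_t\nabla\Psi(\theta_t;x_t,y_t)$.
> 5. **Update the students** with $\hat g_t(w_t^1)$ and $\tilde g_t(w_t^2)$, respectively.
> 6. **Update the selector** with $\ell_{t,i}=\langle\tilde g_t(w_t),w_t^i\rangle$ and $r_t=D\|\tilde g_t(w_t)\|_*$.

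The label $y_t$ is used only if $Z_t=1$. A round costs $O(1)$ gradient evaluations and $O(\log T)$ mirror descent steps.

**Intuitive description.** Suppose the teacher errs on a fraction $\varepsilon$ of the rounds. The first student's gradients have bias $O(\varepsilon)$ and second moment $O(1)$. The second student's gradients have no bias and second moment $O(1+\varepsilon/p)$. The selector pays an extra $\sqrt{\varepsilon/B}$ per round. The second student pays this amount anyway. It is also at most $\varepsilon+1/B$, so it does not spoil the first student's bound.

**Remark.** The vector $\tilde g_t$ is the doubly robust estimator of Robins et al. (1994), which Zhu et al. (2023) applied to offline self-training. Our analysis needs both students. For $\alpha=0$, $V=C=1$ and $B=T^{1/3}$, our bound for the second student alone is $T^{7/9}$, whereas the optimum is $T^{2/3}$.

## 5 Theoretical Analysis

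Throughout, let $a=\alpha/R$, $\kappa=\max\{1,GD/R\}$, and
$$\psi(s)=\sqrt s+(Vs)^{1/3},\qquad\Gamma(s)=\min\{s,\psi(s/B)\},\qquad\beta=\frac1B+\min\Big\{\frac{C}{DB},\sqrt{\frac VB}\Big\}.$$
The functions $\psi$ and $\Gamma$ are concave, nondecreasing and zero at zero, so they are subadditive.

The *uncapped run* is the run of Algorithm 1 in which $Z_t$ is never reset. We write $\varepsilon=\frac1T\mathbb E\sum_tM_t$ for its pseudolabel error rate.

### 5.1 Dimension-Free Case

We bound $\varepsilon$ first and then convert it into regret. Deferred proofs appear in Appendix B.

**Lemma 1 (Pseudolabel Errors).** Under Assumptions 1–3, $\varepsilon\le2a+102\kappa^2\beta$.

**Lemma 2 (Cost of Pseudolabel Errors).** Suppose Assumptions 1 and 3 hold. Let the students and the selector use any pseudolabels $\hat y_t$ determined by $(x_t,y_t)$ and the earlier samples and coins. Then
$$\text{D-Regret}\le40\,GDT\big[\psi(1/T)+1/B+\Gamma(\varepsilon)\big].$$

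**Theorem 1 (Dynamic Regret).** Under Assumptions 1–3, for all $V,C,\alpha\ge0$, Algorithm 1 makes at most $B$ queries and satisfies
$$\text{D-Regret}\le c\,GD\left[\sqrt T+V^{1/3}T^{2/3}+\kappa^2\beta T+T\min\Big\{a,\ \sqrt{\frac aB}+\Big(\frac{aV}{B}\Big)^{1/3}\Big\}\right],$$
where $c$ is an absolute constant.

*Proof.* Step 3 enforces the budget. Lemma 1, subadditivity and $\Gamma(s)\le s$ give $\Gamma(\varepsilon)\le2\Gamma(a)+102\kappa^2\beta$. Substitute this into Lemma 2 and use $1/B\le\beta$. ∎

The algorithm does not use $R$, $\alpha$ or $C$. The bound therefore holds for the most favorable triple satisfying Assumption 2.

**The necessity of each term.** Normalize $G=1$, $D=3$ and $R=1/32$. The minimax regret of a problem $(\mathcal K,f,H)$ is the infimum, over learners with budget $B$, of the worst D-Regret over sequences satisfying Assumptions 1 and 2. These learners may know $V,C,\alpha,R$ and all of $P_1$. Let $\mathfrak M_n$ be the supremum of this quantity over problems in $\mathbb R^n$ that satisfy (2) and Assumption 3. Define
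$$\Phi=\Big(\frac VT\Big)^{1/3}+\min\Big\{\frac CB,\sqrt{\frac VB}\Big\}+\min\Big\{\alpha,\Big(\frac{\alpha V}{B}\Big)^{1/3}\Big\}.$$

**Theorem 2 (Minimax Regret).** Let $V,C\ge1$, $0\le\alpha\le1$ and $n\ge2+16\ln(130B)$. Then
$$\mathfrak M_n=\Theta\big(T\min\{1,\Phi\}\big),$$
with absolute constants. The lower bound holds for linear scores and the hinge loss, even if the budget is imposed only in expectation.

*Proof sketch.* The upper bound is Theorem 1. For the lower bound, we split time into blocks and hide one sign per block. That sign determines a coordinate of the best decision. We hide it in the mean of a feature, in the identity of one rare negative point, or in a slight asymmetry of the label noise. These three choices give the three terms of $\Phi$. Appendix B.4 has the full proof.

**Corollary 1.** Fix $V,C\ge1$ in the setting of Theorem 2.

1. Let $\alpha=T^{-s}$, where $s=\infty$ means $\alpha=0$. The smallest budget that permits regret $O(T^{2/3})$ has order $T^{1/3}$ if $s\ge1/3$, and order $T^{1-s}$ if $0\le s<1/3$.
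2. For constant $\alpha>0$, the minimax regret is $\Theta(TB^{-1/3})$.

*Proof.* Here $\Phi$ has order $T^{-1/3}+1/B+\min\{\alpha,(\alpha/B)^{1/3}\}$. The second term is $O(T^{-1/3})$ exactly when $B=\Omega(T^{1/3})$. The third is always $O(T^{-1/3})$ if $s\ge1/3$. For $s<1/3$, it is so exactly when $B=\Omega(\alpha T)$. For constant $\alpha$, the third term dominates. ∎

**Remark.** After their Corollary 2, Zhou et al. argue that $\Omega(\alpha T)$ wrong pseudolabels force $\Omega(\alpha T)$ regret. That argument does not cover a learner that corrects its pseudolabels on average. By Theorem 2, the noise term is $\alpha T$ only for $\alpha\le\sqrt{V/B}$. Beyond that point it is $T(\alpha V/B)^{1/3}$.

### 5.2 Fixed-Dimension Case

Algorithm 1 is passive, so active queries cannot improve the dimension-free rate. In fixed dimension they can.

Take an $R/(2G)$-net of $\mathcal K$ with $S\le(1+4\kappa)^n$ points. Put two instances in the same *cell* if each net point predicts the same label for both. There are $N\le2^S$ cells.

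> **Algorithm 2.** If $B<2N$, play a fixed point. Otherwise split the horizon into $\lfloor B/(2N)\rfloor$ periods of nearly equal length. Run Algorithm 1 with budget $B'=\lceil B/2\rceil$, with two changes.
>
> 1. **Add a table teacher.** In each period it queries the first instance from each cell. It assigns that label to this instance and to all later instances from the cell in the period.
> 2. **Choose a teacher.** Take $\hat y_t$ from the teacher with fewer errors on earlier rounds with $Z_s=1$, breaking ties in a fixed way. The original teacher still updates on its own errors in those rounds.

**Theorem 3 (Dynamic Regret).** Under Assumptions 1–3, Algorithm 2 makes at most $B$ queries and satisfies
$$\text{D-Regret}\le c_{n,\kappa}\,GDT\Big[\psi(1/T)+\frac{1+\min\{C/D,V\}}{B}+\Gamma(a)\Big],$$
where $c_{n,\kappa}$ depends only on $n$ and $\kappa$.

Let $\Phi_{\rm fix}$ be $\Phi$ with its middle term replaced by $\min\{C,V\}/B$.

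**Theorem 4 (Minimax Regret).** Let $V,C\ge1$, $0\le\alpha\le1$ and $n\ge3$. Then $\mathfrak M_n=\Theta(T\min\{1,\Phi_{\rm fix}\})$, where only the upper constant depends on $n$. For passive learners the corresponding value is $\Theta(T\min\{1,\Phi\})$, with absolute constants.

**The value of active queries.** Take separable data, $V=1$ and no restriction on the path-length. In fixed dimension, regret $O(T^{2/3})$ then costs $\Theta(T^{1/3})$ active labels but $\Theta(T^{2/3})$ passive labels.

## 6 Conclusions and Limitations

We have determined the tradeoff between labels and dynamic regret in OACA. The regret is the sum of a sampling cost, a cost of tracking the classifier, and a cost of non-separability. Self-training attains the optimal sum when it learns whether to correct its pseudolabels.

**Limitations.** We do not claim that the dependence on $\kappa$ is optimal. Algorithm 2 needs $G$ and $R$, and its constant grows very quickly with $n$, so dimensions between constant and logarithmic remain open. The lower bounds assume $V,C\ge1$. All bounds hold in expectation against an oblivious adversary, and we report no experiments.

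## Appendix A: Related Work

### A.1 Domain Adaptation

**Continual adaptation.** The model and the online teacher-student structure are due to Zhou et al. (2022). Bai et al. (2022) and Baby et al. (2023) obtain dynamic regret bounds without online labels. They assume that only the class proportions change.

**Debiased self-training.** Zhu et al. (2023), Angelopoulos et al. (2023), Shoham et al. (2025) and Sfyraki and Wang (2026) use true labels to correct machine-generated ones. The observation that the teacher's error controls the variance of the correction comes from this line of work. In our setting, one budget must also train the teacher under drift, and the question is the minimax rate.

### A.2 Online Learning

**Label-efficient prediction.** Random querying under a budget goes back to Helmbold and Panizza (1997) and Cesa-Bianchi et al. (2005). Mitra and Gopalan (2019) add control variates, and Devulapalli et al. (2025) give a general subsampling reduction. These results compare with a fixed predictor.

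**Active learning and drift.** Our teacher analysis follows the perceptron argument used in selective sampling (Cesa-Bianchi et al., 2006; Moroshko and Crammer, 2014). Square-root dependence on drift is familiar from concept tracking (Helmbold and Long, 1994; Hanneke et al., 2015). Those works bound classification mistakes, which for us are an intermediate quantity. Hiding one negative point among many positives is a classical obstacle to active learning (Dasgupta, 2005; Hanneke and Yang, 2015).

**Dynamic regret.** We use piecewise constant comparators as in Besbes et al. (2015) and Zhang et al. (2020). The block structure of our lower bounds, and construction (a) below, follow Besbes et al.

## Appendix B: Deferred Proofs

### B.1 Auxiliary Lemmas

We use the standard inequality $\sum_tz_t/\sqrt{z_1+\dots+z_t}\le2\sqrt{\sum_tz_t}$ for $z_t\ge0$, with $0/0=0$.

**Lemma 3.** For every $j$, Hedge($\pi$) satisfies
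$$\sum_t\big(\langle q_t,\ell_t\rangle-\ell_{t,j}\big)\le\big(3+\ln(1/\pi_j)\big)\lambda_T.$$

*Proof.* Define
$$F_t(\lambda)=\min_q\Big\{\sum_{s\le t}\langle q,\ell_s\rangle+\lambda\,{\rm KL}(q\|\pi)\Big\},\qquad\Delta_t=\langle q_t,\ell_t\rangle-F_t(\lambda_{t-1})+F_{t-1}(\lambda_{t-1}),$$
where the minimum is over probability vectors. Since $F_t-F_{t-1}\ge\min_j\ell_{t,j}$, we have $\Delta_t\le r_t$.

If $\lambda=\lambda_{t-1}>0$, then $F_t(\lambda)-F_{t-1}(\lambda)=-\lambda\ln\sum_jq_{t,j}e^{-\ell_{t,j}/\lambda}$. Hoeffding's lemma then gives $\Delta_t\le r_t^2/(8\lambda_{t-1})$.

Use the first bound when $r_t\ge\lambda_{t-1}$ and the second otherwise. In both cases $\Delta_t\le\sqrt2\,r_t^2/\lambda_t$, so $\sum_t\Delta_t\le3\lambda_T$. Since $F_t$ is nondecreasing in $\lambda$, telescoping gives
$$\sum_t\langle q_t,\ell_t\rangle\le F_T(\lambda_T)+3\lambda_T\le\sum_t\ell_{t,j}+\lambda_T\ln(1/\pi_j)+3\lambda_T.\qquad∎$$

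**Lemma 4.** If $u_1,\dots,u_T\in\mathcal K$ and $1+\frac1D\sum_{t<T}\|u_{t+1}-u_t\|\le k$, then on every input sequence Track satisfies
$$\sum_t\langle g_t,o_t-u_t\rangle\le7D\sqrt{kS_T}.$$

*Proof.* We may assume equality in the hypothesis, so $1\le k\le T$. We may also discard the initial rounds with $g_t=0$. Put $j=\lfloor\log_4k\rfloor$, $\eta_t=2^jD/\sqrt{S_t}$, $u_{T+1}=u_T$ and $d_t=D_{\mathcal R}(u_t,o_{t,j})\in[0,D^2]$.

The one-step inequality of mirror descent (Beck and Teboulle, 2003) states that
$$\langle g_t,o_{t,j}-u_t\rangle\le\frac{D_{\mathcal R}(u_t,o_{t,j})-D_{\mathcal R}(u_t,o_{t+1,j})}{\eta_t}+\frac{\eta_t}2\|g_t\|_*^2.$$
By (2), the numerator is at most $d_t-d_{t+1}+D\|u_{t+1}-u_t\|$. Since $\eta_t$ is nonincreasing, summation by parts gives
$$\sum_t\langle g_t,o_{t,j}-u_t\rangle\le\frac{kD^2}{\eta_T}+2^jD\sqrt{S_T}=(k2^{-j}+2^j)D\sqrt{S_T}\le3D\sqrt{kS_T}.$$
We have $\pi_j\ge2^{-j-1}$ and $j+1\le2^j\le\sqrt k$. Lemma 3 therefore gives $\sum_t\langle g_t,o_t-o_{t,j}\rangle\le4D\sqrt{kS_T}$. Add the two bounds. ∎

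**Lemma 5.** For each integer $k\ge1$, the horizon splits into at most $k$ intervals, within each of which $d_{\rm TV}(P_s,P_t)\le V/k$.

*Proof.* Cut $[0,V]$ into $k$ equal pieces. Group the rounds $t$ by the piece that contains $\sum_{s<t}d_{\rm TV}(P_s,P_{s+1})$, and apply the triangle inequality. ∎

We write $\iota(t)$ for the first round of the interval that contains $t$.

### B.2 Pseudolabel Errors

**Proof of Lemma 1.** Work in the uncapped run. Let $g_t$ be the teacher's input and $m=\sum_tZ_tM_t$. Then $\sum_t\|g_t\|_*^2\le G^2m$. Since $Z_t$ is independent of $M_t$, we have $\mathbb Em=B\varepsilon/2$.

Write $\Psi_t=\Psi(\cdot;x_t,y_t)$, and define the clipped hinge loss
$$\phi_t(u)=\min\{(R-\Psi_t(u))_+,\ R+GD\}.$$
Fix a deterministic sequence $u_t$ and a number $k$ as in Lemma 4. If $Z_tM_t=1$, then $\Psi_t(\theta_t)\le0$. Concavity and the Lipschitz bound then give
$$\langle g_t,\theta_t-u_t\rangle\ge\Psi_t(u_t)-\Psi_t(\theta_t)\ge\max\{\Psi_t(u_t),-GD\}\ge R-\phi_t(u_t).$$
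Summing and applying Lemma 4,
$$Rm\le\sum_tZ_t\phi_t(u_t)+7GD\sqrt{km}\le\sum_tZ_t\phi_t(u_t)+\frac{Rm}2+\frac{49G^2D^2k}{2R}.$$
Taking expectations and rearranging,
$$\varepsilon\le\frac2{RT}\sum_t\mathbb E\phi_t(u_t)+\frac{98\kappa^2k}{B}.\tag{4}$$

We apply (4) twice. With $u_t=v_t$ and $k=1+C/D$, it gives $\varepsilon\le2a+98\kappa^2(1+C/D)/B$.

Next take $k=\max\{1,\lceil\sqrt{VB}\rceil\}$ in Lemma 5, and $u_t=v_{\iota(t)}$. This sequence moves at most $k-1$ times, so (4) applies. By (3), $\mathbb E\phi_t(u_t)\le\alpha+(R+GD)V/k$. Hence
$$\varepsilon\le2a+4\kappa\sqrt{V/B}+98\kappa^2\big(1/B+\sqrt{V/B}\big).$$
The smaller of the two bounds proves the lemma. ∎

**Lemma 6.** If $B\ge2N$, the table teacher makes at most $\lfloor B/2\rfloor$ queries. Its expected error rate is at most $8Na+32N^2V/B$.

*Proof.* It makes at most $N$ queries per period, which gives the first claim. There are at least $B/(4N)$ periods, and each has length at most $8NT/B$.

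Fix a period $I$ with first round $s$. Let $V_I$ be the total drift inside $I$, and put $\rho=2a+V_I$. Let $h$ be the classifier of a net point nearest to $v_s$. It is constant on cells, and it is correct whenever $\Psi(v_s;x,y)>R/2$. Call a sample *bad* if $y\ne h(x)$. Markov's inequality gives $P_s(\text{bad})\le2a$, so $P_t(\text{bad})\le\rho$ for all $t\in I$.

Fix a cell $A$ and put $p_A=P_s(x\in A)$. If $p_A\le2\rho$, the expected number of visits to $A$ during $I$ is at most $3\rho|I|$.

Otherwise $p_A/2\le P_t(x\in A)\le3p_A/2$ throughout $I$. An error on $A$ requires that the current sample or the first sample from $A$ be bad. The first case contributes at most $\rho|I|$ in expectation.

For the second case, condition on the time $t$ of the first visit. That sample is bad with probability $P_t(\text{bad}\mid x\in A)\le2\rho/p_A$. It is independent of the later samples, which visit $A$ at most $3p_A|I|/2$ times in expectation. This case therefore contributes at most $3\rho|I|$.

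Each cell thus accounts for at most $4\rho|I|$ expected errors in $I$. The total is at most
$$4N\sum_I(2a+V_I)|I|\le8NaT+32N^2VT/B.\qquad∎$$

### B.3 Dynamic Regret Bound

**Proof of Lemma 2.** The capped and uncapped runs agree unless the uncapped coins sum to more than $B$. By Chebyshev's inequality, this has probability at most $2/B$. The cap therefore adds at most $2GDT/B$ to the regret. We now study the uncapped run.

*Gradient estimates.* Let $w,u\in\mathcal K$ be determined before round $t$. The coin $Z_t$ is independent of the past and of $(x_t,y_t,\hat y_t)$. Averaging over it turns $\tilde g_t(w)$ into $\nabla f(w;x_t,y_t)$. That vector differs from $\hat g_t(w)$ by at most $2GM_t$ in dual norm. By convexity,
$$\mathbb E[l_t(w)-l_t(u)]\le\mathbb E\langle\tilde g_t(w),w-u\rangle\le\mathbb E\langle\hat g_t(w),w-u\rangle+2GD\,\mathbb EM_t.\tag{5}$$

If $Z_tM_t=0$, then $\tilde g_t=\hat g_t$. Otherwise $\|\tilde g_t(w)\|_*\le2G/p$. Thus, at any sequence of evaluation points,
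$$\mathbb E\sum_t\|\tilde g_t\|_*^2\le G^2T+\frac{4G^2T\varepsilon}{p}=G^2T^2\nu,\qquad\nu:=\frac1T+\frac{8\varepsilon}B.\tag{6}$$

*The students.* Consider a copy of Track whose inputs satisfy $\mathbb ES_T\le G^2T^2s$ for some $s>0$. Take $k=\max\{1,\lceil(V^2/s)^{1/3}\rceil\}$ in Lemma 5, and $u_t=w^*_{\iota(t)}$.

The function $f(u_t;\cdot)-f(w_t^*;\cdot)$ takes values in $[-GD,GD]$ and has nonpositive mean under $P_{\iota(t)}$. By (3), $l_t(u_t)-l_t(w_t^*)\le2GDV/k$. Lemma 4 and Jensen's inequality now give
$$\mathbb E\sum_t\langle g_t,o_t-u_t\rangle+\sum_t\big(l_t(u_t)-l_t(w_t^*)\big)\le GDT\Big(7\sqrt{ks}+\frac{2V}k\Big)\le9GDT\psi(s).$$
Apply this with $s=1/T$ to the first student and with $s=\nu$ to the second. By (5), their dynamic regrets are at most
$$GDT\,[9\psi(1/T)+2\varepsilon]\qquad\text{and}\qquad9GDT\psi(\nu).\tag{7}$$

*The selector.* By (5), Lemma 3, (6) and Jensen's inequality, for $i=1,2$,
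$$\mathbb E\sum_t\big(l_t(w_t)-l_t(w_t^i)\big)\le\mathbb E\sum_t\langle\tilde g_t(w_t),w_t-w_t^i\rangle\le4GDT\sqrt\nu.\tag{8}$$

We have $\sqrt\nu\le T^{-1/2}+\frac32(\varepsilon+1/B)$, and also $\sqrt\nu\le\psi(\nu)\le\psi(1/T)+3\psi(\varepsilon/B)$. Adding (7) and (8) bounds the uncapped regret by
$$GDT\big[13\psi(1/T)+\min\{8\varepsilon+6/B,\ 39\psi(\varepsilon/B)\}\big].$$
Adding the cost of the cap completes the proof. ∎

**Proof of Theorem 3.** If $B<2N$, the regret is at most $GDT\le2N\,GDT/B$. Otherwise, Lemma 6 shows that at most $\lfloor B/2\rfloor+\lceil B/2\rceil=B$ queries are made.

In the uncapped run, let $\varepsilon_1,\varepsilon_2$ be the two teachers' error rates. Let $m_1,m_2$ be their final error counts on rounds with $Z_t=1$. Whenever $\hat y_t$ is wrong on such a round, a currently minimal count increases. This happens to each count at most $\min\{m_1,m_2\}+1$ times. Hence $\sum_tZ_tM_t\le2\min\{m_1,m_2\}+2$.

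Taking expectations with $pT=B'/2$ gives $\varepsilon\le2\min\{\varepsilon_1,\varepsilon_2\}+4/B'$. Lemmas 1 and 6 then give
$$\varepsilon=O\Big(Na+(\kappa^2+N^2)\frac{1+\min\{C/D,V\}}B\Big).$$
Apply Lemma 2 with budget $B'\ge B/2$, which changes $\Gamma$ by a factor of at most $2$. Subadditivity of $\Gamma$ gives the result. ∎

### B.4 Lower Bounds

All constructions use the same problem. Let $w=(u,b)\in\mathbb R^{n-1}\times\mathbb R$ with $\|u\|_2\le1$ and $|b|\le1$. Let $x=(z,s)$ with $\|z\|_2\le\frac12$ and $|s|\le\frac12$. Set
$$H(w;x)=\langle w,x\rangle,\qquad f(w;x,y)=(1-y\langle w,x\rangle)_+=1-y\langle w,x\rangle.$$
With the Euclidean regularizer, (2) and Assumption 3 hold for $G=1$ and $D=3$. The loss is also smooth and bounded on this domain, so the lower bounds hold under the stronger assumptions of Zhou et al. as well.

Put $\mu(P)=\mathbb E_P[ys]$. The domain is a product and the loss is linear. Writing $b_t$ for the last coordinate of $w_t$, we therefore have
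$$l_t(w_t)-l_t(w_t^*)\ge|\mu(P_t)|-b_t\,\mu(P_t)\ge0.\tag{9}$$

The next lemma handles learners that distribute their queries adaptively over time.

**Lemma 7.** Let $1\le k\le T-1$ be an integer, $m=\lfloor(T-1)/k\rfloor$ and $B_0=8B/k$. Let $Q^0$ be a distribution. For each $\omega$ in a finite set, let $Q^\omega_1,\dots,Q^\omega_m$ be a sequence of distributions, called a *block*. Suppose that:

1. $\sum_\omega\mu(Q_t^\omega)=0$ for each $t$, and $\sum_t|\mu(Q_t^\omega)|=\delta m$ for each $\omega$.
2. For every $m$-round learner with at most $B_0$ queries, the average of $d_{\rm TV}(\mathbb P_\omega,\mathbb P_0)$ over $\omega$ is at most $1/8$. Here $\mathbb P_\omega$ and $\mathbb P_0$ are the laws of its observations and actions under block $\omega$ and under $Q^0$.

Consider the sequences that start with one round of $Q^0$, continue with $k$ blocks, and use $Q^0$ in any remaining rounds. A learner that makes at most $B$ expected queries on each of them has regret at least $\delta T/8$ on one of them.

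*Proof.* Choose the blocks independently and uniformly. Let $B_i$ be the number of queries in block $i\ge1$. Let $X_i\in[0,2\delta m]$ be the sum of the middle expression in (9) over that block.

Condition on everything before block $i$. Modify the learner so that it stops querying and plays $0$ once it attempts more than $B_0$ queries in the block. The two learners agree on the block unless $B_i>B_0$.

By condition 1, for any fixed actions the average of $X_i$ over $\omega$ is $\delta m$. This holds in particular for actions drawn from $\mathbb P_0$. By condition 2 and (3), the modified learner has expected $X_i$ at least $\delta m-2\delta m/8$. For the original learner, it follows that
$$\mathbb EX_i\ge\delta m\big(\tfrac34-2\Pr(B_i>B_0)\big).$$
Markov's inequality gives $\sum_i\Pr(B_i>B_0)\le B/B_0=k/8$. The expected regret is thus at least $\delta mk/2\ge\delta(T-1)/4\ge\delta T/8$. ∎

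In the constructions below, each block differs from $Q^0$ on a single interval and is constant on that interval. If its distance from $Q^0$ there is $\Delta$, the total drift is at most $2k\Delta$. In each case $k\le\lceil T/2\rceil\le T-1$.

Let $c_0=1/128$, let $e$ be the first basis vector of $\mathbb R^{n-1}$, and put $v^0=(3e/8,0)$. Recall that $R=1/32$ and $V,C\ge1$. By Pinsker's inequality, condition 2 follows from ${\rm KL}(\mathbb P_\omega\|\mathbb P_0)\le1/32$. We also use ${\rm KL}\le\chi^2$.

**(a) Sampling, $n\ge3$.** Set
$$\delta=c_0\min\{1,(V/T)^{1/3}\},\qquad k=\lceil128T\delta^2\rceil.$$
Let $y=1$ and $x=(e/4,\xi/2)$ with $\xi\in\{\pm1\}$. The mean of $\xi$ is $0$ under $Q^0$, and $2\omega\delta$ throughout block $\omega\in\{\pm1\}$. Then $\mu=\omega\delta$ and $\Delta=\delta$.

The divergence is at most $4m\delta^2\le1/32$. The drift is at most $2\delta+256T\delta^3\le V$. The fixed classifier $v^0$ has margin $3/32$. Lemma 7 gives regret
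$$\Omega\big(T\min\{1,(V/T)^{1/3}\}\big).$$

**(b) Label noise, $n\ge3$.** Suppose $\alpha>0$. Set
$$\eta=\alpha/2,\qquad\delta=c_0\min\{\eta,(\eta V/B)^{1/3}\},\qquad k=\lceil512B\delta^2/\eta\rceil.$$
Let $x=(e/4,\xi/2)$ with $\xi$ uniform on $\{\pm1\}$. Throughout block $\omega\in\{\pm1\}$, let
$$\Pr(y=-1\mid\xi)=\eta-\omega\delta\xi.$$
Under $Q^0$ this probability is $\eta$. Again $\mu=\omega\delta$ and $\Delta=\delta$.

The instances have the same law in all cases. By the chain rule, only queries contribute to the divergence, and each contributes at most $\delta^2/(\eta(1-\eta))\le2\delta^2/\eta$. The total is at most $2B_0\delta^2/\eta\le1/32$.

The drift is at most $2\delta+1024B\delta^3/\eta\le V$. The fixed classifier $v^0$ satisfies $\mathbb E(R-\Psi)_+=\eta/8\le\alpha$. Lemma 7 gives regret
$$\Omega\big(T\min\{\alpha,(\alpha V/B)^{1/3}\}\big).$$

**(c) A rare negative point, $n\ge2+16\ln(130B)$.** Set
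$$\tau=\min\{1,C/B,\sqrt{V/B}\},\qquad d=2\lceil64/\tau\rceil,\qquad\delta=1/d,\qquad k=\lceil64B\delta\rceil.$$
Then $\tau/130\le\delta\le c_0\tau$. Since $\tau\ge1/B$, we also have $d\le130B$.

Choose unit vectors $\zeta_1,\dots,\zeta_d\perp e$ with pairwise inner products at most $1/2$. Such vectors exist, because normalized random sign vectors in $\mathbb R^{n-2}$ fail with probability at most $\binom d2e^{-(n-2)/8}<1$ by Hoeffding's inequality. Define
$$x^j=\Big(\frac{e+\zeta_j}4,\ \frac{(-1)^j}2\Big),\qquad v^j=\Big(\frac{3e-4\zeta_j}8,\ 0\Big)\in\mathcal K.$$

Instances are uniform on $x^1,\dots,x^d$. Under $Q^0$ all labels are positive, and $v^0$ has margin $3/32$. Throughout block $\omega\in\{1,\dots,d\}$, only $x^\omega$ is negative. Thus $\mu=(-1)^{\omega+1}\delta$ and $\Delta=\delta$. Condition 1 holds because $d$ is even.

We have $\langle v^\omega,x^\omega\rangle=-1/32$, and $\langle v^\omega,x^j\rangle\ge1/32$ for $j\ne\omega$. So every distribution is separable with margin $R$. Since $\|v^\omega-v^0\|_2=1/2$, the path-length is at most $k\le\lceil C/2\rceil\le C$. The drift is at most $2\delta+128B\delta^2\le V$.

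Couple the runs by giving them the same instances and internal randomness. The run under $\omega$ agrees with the run under $Q^0$ unless the latter queries $x^\omega$. This happens for at most $B_0\le d/8$ values of $\omega$, which proves condition 2. Lemma 7 gives regret $\Omega(\tau T)$.

**(d) A short burst, $n\ge3$.** Put $W=\min\{C,V,B\}$. We prove a lower bound of $\Omega(TW/B)$. If $65B\ge T$, then $W/B\le65\min\{1,(V/T)^{1/3}\}$, and (a) suffices.

Otherwise set $k=\lfloor W\rfloor$ and $J=\lceil64B/k\rceil$. Then $J\le65B/k\le(T-1)/k$, so $J\le m$. Use the points and classifiers of (c) with $d=2$ and $\zeta_2=-\zeta_1$. Let $Q^0$ be uniform on $x^1,x^2$ with positive labels.

Mark $J$ disjoint windows of length $\lfloor m/J\rfloor$ in a block. For $\omega=(i,j)\in\{1,\dots,J\}\times\{1,2\}$, make $x^j$ negative during window $i$, and use $Q^0$ elsewhere. In that window $\mu=(-1)^{j+1}/2$. Condition 1 therefore holds with
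$$\delta=\frac{\lfloor m/J\rfloor}{2m}\ge\frac1{4J}\ge\frac W{520B}.$$
The data are separable with margin $R$, and both the drift and the path-length are at most $k\le W$. The run under $Q^0$ makes queries in at most $B_0\le J/8$ windows, so the coupling of (c) proves condition 2. Lemma 7 gives the claim.

**(e) Passive learners, $n\ge3$.** Take $\tau,\delta,k$ from (c), and the two points and classifiers from (d). Give each of these points mass $\delta$, and put the remaining mass on $(e/4,0)$. Under $Q^0$ all labels are positive. Throughout block $\omega\in\{1,2\}$, only $x^\omega$ is negative.

Every classifier used has margin $3/32$ at the new point. The values of $\mu$ and $\Delta$, and the bounds on drift and path-length, are as in (c).

The proof of Lemma 7 uses condition 2 only for the given learner, conditioned on the past and truncated. These operations preserve passivity. A passive learner with at most $B_0$ queries hits $x^\omega$ with probability at most $B_0\delta\le1/8$. Hence every passive learner has regret $\Omega(\tau T)$.

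**Proofs of Theorems 2 and 4.** For $V\ge1$ and $s\le1$, we have $\psi(s)\le2(Vs)^{1/3}$. Also $\Gamma(a)=\Gamma(32\alpha)\le32\Gamma(\alpha)$. For $V,C\ge1$, the term $1/B$ is at most the middle term of either rate. The upper bounds now follow from Theorems 1 and 3, the trivial bound $GDT$, and the fact that Algorithm 1 is passive.

For the lower bounds, the maximum of three terms is at least a third of their sum. Constructions (a), (b) and (c) prove Theorem 2. Constructions (a), (b) and (d) prove the active part of Theorem 4, and (a), (b) and (e) prove its passive part. ∎

## Appendix C: Extension to Multiclass

Let $\mathcal Y$ be a finite label set with scores $H^y(w;x)$. Predict a label of largest score, and define
$$\Psi(w;x,y)=H^y(w;x)-\max_{y'\ne y}H^{y'}(w;x).$$
Impose Assumptions 2 and 3 on this margin, as in the multiclass setting of Zhou et al.

Our upper bounds use three properties of $\Psi$: it is concave, its supergradients are bounded by $G$, and a positive margin implies a correct prediction. All three still hold. Theorem 1 therefore holds with the same constant for any number of classes. Theorem 3 holds with $N\le|\mathcal Y|^S$ cells, so its constant also depends on $|\mathcal Y|$.
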